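# Plug-and-Play Methods with Momentum Provably Converge at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Ryu et al. (2019) proved that plug-and-play (PnP) forward-backward and Douglas–Rachford splitting are contractions, for certain parameters, when the denoiser has a Lipschitz residual. We determine the best linear convergence factor that any deterministic method can achieve under this hypothesis. We give an explicit momentum method that makes one denoiser call and one gradient or proximal call per iteration, and that converges on the entire parameter region where a fixed point is guaranteed to exist. Its factor is $\max\{q,\,1-1/\sqrt\kappa\}$, with $q$ and $\kappa$ in closed form. The first term is a lower bound even if access to the data term is free, and the second even if access to the denoiser is free. We also find the optimal factor for least-squares data terms, and we give a variant whose two call counts are simultaneously near-optimal.

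## 1. Introduction

An image $x\in\mathbb R^d$ is often reconstructed by minimizing a data term $f(x)$ plus a regularizer. Splitting methods use the regularizer only through its proximal operator, and PnP methods (Venkatakrishnan et al., 2013) put a denoiser $H$ in its place. The two standard iterations are

$$z^{k+1}=H(z^k-\alpha\nabla f(z^k)),\tag{PNP-FBS}$$

$$x^k=\mathrm{Prox}_{\alpha f}(z^k),\qquad z^{k+1}=z^k-x^k+H(2x^k-z^k).\tag{PNP-DRS}$$

The second is PNP-ADMM after a change of variables. Changing $\alpha$ changes the reconstructed image, so $\alpha$ is part of the problem and cannot be tuned freely for speed.

Suppose $H-I$ is $\varepsilon$-Lipschitz and $f$ is $\mu$-strongly convex. For PNP-FBS, suppose also that $\nabla f$ is $L$-Lipschitz. Theorems 1 and 2 of Ryu et al. (2019) bound the Lipschitz constants of the two iterations by

$$\delta_{\rm FBS}=(1+\varepsilon)\max\{|1-\alpha\mu|,|1-\alpha L|\},\qquad
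\delta_{\rm DRS}=\varepsilon+\frac1{1+\alpha\mu+2\varepsilon\alpha\mu}.$$

The first bound is attained, and it can be below $1$ only if $\varepsilon<2\mu/(L-\mu)$. A better guarantee therefore requires a different iteration. With the same work per iteration, when can the same fixed point be computed, and how fast?

**Contribution of this paper.** We answer both questions exactly. A fixed point is guaranteed to exist if and only if

$$q=\varepsilon\max\left\{\left|\frac1{\alpha\mu}-1\right|,\left|\frac1{\alpha L}-1\right|\right\}<1.$$

On this whole region, a momentum version of either iteration converges with factor

$$\rho_\star=\max\left\{q,\ 1-\frac1{\sqrt\kappa}\right\},$$

and no deterministic method has a smaller dimension-independent factor. For example, with gradient calls and $\varepsilon\le1$, the region is $\alpha\mu>\varepsilon/(1+\varepsilon)$, with no restriction on $L/\mu$, and

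$$\kappa=\frac{(1+\varepsilon)\alpha L-\varepsilon}{(1+\varepsilon)\alpha\mu-\varepsilon}.$$

The denoiser need not be linear, nonexpansive, or a gradient. We prove the results under a more general hypothesis that also covers averaged and contractive denoisers. In the contractive case, $f$ need not be strongly convex.

The lower bounds adapt known hard instances. The main new fact is that a single iteration attains their maximum, with no loss from the interaction of the two oracles.

### 1.1 Prior work

**Plug-and-play: Convergence.** Shrestha and Fu (2026) extend the analysis of Ryu et al. to score-based denoisers. Evens et al. (2023) give convergence conditions for DRS with semimonotone operators. Hurault et al. (2022) use denoisers that are proximal maps of nonconvex functions. These works do not determine the best rate over all methods.

**Plug-and-play: Momentum.** Sinha and Chaudhury (2024) prove linear convergence of PnP-FISTA for linear denoisers and linear inverse problems. Renaud et al. (2025) obtain acceleration with score-based priors, where an objective function is available.

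**Optimal methods.** The triple momentum method (Van Scoy et al., 2018) minimizes $f$ with factor $1-\sqrt{\mu/L}$, which Drori and Taylor (2022) proved optimal. Upadhyaya et al. (2026) retain this factor after adding a convex regularizer. Theirs is the closest exact result to ours. It evaluates the regularizer's proximal operator at stepsizes chosen by the method, which a fixed denoiser does not permit. Park and Ryu (2022) find the exact complexity of computing a fixed point of a single contraction. Briceño-Arias et al. (2026) find tight rates within a family of DRS-type methods for monotone operators.

**A gradient plus an operator.** Lan and Ouyang (2021), Kovalev and Borodich (2024), and Lee et al. (2026) accelerate the sum of a gradient and a Lipschitz monotone operator. The first two also count the two kinds of calls separately. These methods evaluate the operator explicitly, whereas a denoiser plays the role of a resolvent. Their optimality guarantees hold up to constant factors in the number of calls.

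**Algorithm synthesis.** Our construction follows the control-theoretic viewpoint of Lessard et al. (2016), which Lessard and Seiler (2020) and Miller et al. (2026) use for algorithm design. In our problem, the resulting matrix inequalities have a closed-form solution.

## 2. PnP with momentum and its fixed points

Fix $\alpha>0$, $\varepsilon>0$, $c\in[0,1]$, and $0\le\mu<L\le\infty$. We assume that

$$R=H-cI\quad\text{is $\varepsilon$-Lipschitz.}\tag{A}$$

The hypothesis of Ryu et al. is the case $c=1$. Averaged denoisers have $c=1-\varepsilon$, and contractive denoisers have $c=0$ and $\varepsilon<1$.

We also assume $f\in\mathcal F_{\mu,L}$. This means that $f$ is closed, proper, and $\mu$-strongly convex, with an $L$-Lipschitz gradient if $L<\infty$. We call such a pair $(f,H)$ *admissible*.

**A common form.** A *data call* evaluates the map $G$ in the following table.

| Setting | $j$ | $G$ | $m_1$ | $m_2$ |
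|---|---|---|---|---|
| FBS ($L<\infty$) | $0$ | $\alpha\nabla f$ | $\alpha\mu$ | $\alpha L$ |
| DRS | $1$ | $I-\mathrm{Prox}_{\alpha f}$ | $\frac{\alpha\mu}{1+\alpha\mu}$ | $\frac{\alpha L}{1+\alpha L}$, or $1$ if $L=\infty$ |

We treat both settings together. Define

$$\Delta=m_2-m_1,\qquad J_1=\frac{m_2I-G}{\Delta},\qquad J_2=\frac{G-m_1I}{\Delta},\qquad J=(J_1,J_2),$$

$$b_i=1-(j+1)m_i,\qquad a_i=1-jm_i-cb_i\qquad(i=1,2).$$

For $u\in\mathbb R^2$, a pair $\xi=(\xi_1,\xi_2)$ of vectors in $\mathbb R^d$, and $r\in\mathbb R^d$, write

$$u\cdot\xi=u_1\xi_1+u_2\xi_2,\qquad u\otimes r=(u_1r,u_2r).$$

We have $J_1+J_2=I$ and $G=m_1J_1+m_2J_2$. Hence both PNP-FBS and PNP-DRS iterate the map

$$T(z)=z-a\cdot J(z)+R(b\cdot J(z)).$$

A fixed point $z^\star$ gives the image $x^\star=(I-jG)(z^\star)$. The map $I-jG$ is nonexpansive, so our upper bounds on the error in $z$ also bound the error in the image.

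**Proposition 1 (Solvability).** *Consider the condition*

$$\varepsilon|b_i|<a_i\qquad(i=1,2).\tag{S}$$

*If (S) holds, then $T$ has exactly one fixed point for every admissible pair. If (S) fails, then $T$ has no fixed point for some admissible pair.*

In both settings, (S) says that $\varepsilon|1-\lambda|<1-c+c\lambda$ for $\lambda\in\{\alpha\mu,\alpha L\}$, read as $\varepsilon<c$ when $\lambda=\infty$. From now on we assume (S) and set

$$q=\max_i\frac{\varepsilon|b_i|}{a_i},\qquad
\eta_\pm=\frac{a_1\pm\varepsilon b_1}{a_2\pm\varepsilon b_2},\qquad
\kappa=\max\left\{\frac1{\eta_-},\eta_+\right\},\qquad
\nu=\frac{\sqrt{\eta_+}-\sqrt{\eta_-}}{\sqrt{\eta_+}+\sqrt{\eta_-}}.$$

A direct calculation gives $a_2b_1-a_1b_2=\Delta>0$. Therefore $0<q<1$, $0<\eta_-<\eta_+$, and $\kappa>1$.

**The method.** Take $\theta,g^f,g^H\in\mathbb R^2$ and any $z^0$. Starting from $\xi^0=w^0=J(z^0)$, iterate

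$$\begin{aligned}
y^k&=J(z^k),\\
\xi^{k+1/2}&=\xi^k+g^f\otimes(y_1^k-w_1^k),\\
\xi^{k+1}&=\xi^{k+1/2}+g^H\otimes\big(R(b\cdot\xi^{k+1/2})-a\cdot\xi^{k+1/2}\big),\\
w_i^{k+1}&=\theta_i\xi_i^{k+1}+(1-\theta_i)y_i^k\qquad(i=1,2),\\
z^{k+1}&=w_1^{k+1}+w_2^{k+1}.
\end{aligned}\tag{PNP-M}$$

The pair $\xi^k$ is an estimate of $J(z^\star)$. Computing $z^k$ takes $k$ data calls and $k$ denoiser calls. The choice $\theta=(1,1)$, $g^f=(1,-1)$, $g^H=(1,0)$ recovers $z^{k+1}=T(z^k)$.

**The tuning.** Given a target factor $\rho\in(0,1)$, let $\Gamma=(1+\rho)/(1-\rho)$. Let $\tau$ be the point of $[\eta_+/\Gamma,\ \Gamma\eta_-]$ nearest to $1$, and take

$$\theta=\frac{(\tau,1)}{\max\{\tau,1\}}\quad\text{(general tuning)}\qquad\text{or}\qquad
\theta=\frac{2(\tau,1)}{\tau+1}\quad\text{(quadratic tuning)}.$$

Put $\bar\theta=(\theta_1,-\theta_2)$ and $\omega=\varepsilon\Delta/(2\theta_1\theta_2)$, and define

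$$Q_H=aa^T-\varepsilon^2bb^T,\qquad
Q_f=\omega(\bar\theta\bar\theta^T-\theta\theta^T)=-\varepsilon\Delta\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

The gains are any solutions of the $2\times2$ systems

$$(Q_f+\rho Q_H)\,g^f=2(1-\rho^2)\omega\bar\theta,\qquad
(\rho Q_f+Q_H)\,g^H=(1-\rho^2)a.\tag{1}$$

For the values of $\rho$ used below, the proofs show that the interval is nonempty and that both systems are solvable.

## 3. Convergence via a Lyapunov function

Let $\bar a=\max\{a_1,a_2\}$ and $C_0=\bar a\sqrt{2/((1-\rho^2)\varepsilon\Delta)}$.

**Theorem 2 (Convergence of PNP-M).** *Assume (S), and use the general tuning with*

$$\rho=\rho_\star=\max\left\{q,\ 1-\frac1{\sqrt\kappa}\right\}.$$

*Then for every admissible pair, every $z^0$, and every $k\ge0$,*

$$\|z^k-z^\star\|\le\left(1+\frac{C_0}{1-\rho}\right)\rho^k\,\|z^0-z^\star\|.$$

We call $f$ *quadratic* if $G$ is affine. This includes least-squares data terms. The denoiser in the next theorem may still be nonlinear.

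**Theorem 3 (Convergence for quadratic data terms).** *Assume (S), and use the quadratic tuning with*

$$\rho=\max\left\{q,\ \frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right\}.$$

*Then for every admissible pair with $f$ quadratic, every $z^0$, and every $k\ge0$,*

$$\|z^k-z^\star\|\le(1+kC_0)\,\rho^k\,\|z^0-z^\star\|.$$

To compare with the plain iterations, take $J_i=I$ and $R=\pm\varepsilon I$. Then $T=(1-a_i\pm\varepsilon b_i)I$. So no analysis of PNP-FBS or PNP-DRS can give a factor below

$$\delta_0=\max_i\{|1-a_i|+\varepsilon|b_i|\}.$$

In the FBS setting with $c=1$, this equals $\delta_{\rm FBS}$.

**Corollary 4 (Strict improvement).** *Let $c=1$, and let $\delta$ be $\delta_{\rm FBS}$ or $\delta_{\rm DRS}$ according to the setting. If $\delta<1$, then (S) holds and $\rho_\star<\delta$.*

*Proof.* Applying the bounds of Ryu et al. to the examples above gives $\delta_0\le\delta$. The only nondifferentiable example is $i=2$ with $L=\infty$, and it contributes $\varepsilon<\delta_{\rm DRS}$.

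Thus all four numbers $a_i\pm\varepsilon b_i$ lie in $[1-\delta,1+\delta]$. This gives (S) and $\kappa\le\frac{1+\delta}{1-\delta}<(1-\delta)^{-2}$. It also gives $q\le\delta$, with equality only if $a_i=1$ and $\varepsilon|b_i|=\delta$ for some $i$. But $a_i=m_i$ when $c=1$, so $a_i=1$ implies $\varepsilon|b_i|=j\varepsilon<\delta$. ∎

The table evaluates the factors for $c=1$, rounded to three decimals.

| Setting | $\varepsilon$ | $\alpha\mu$ | $\alpha L$ | Ryu et al. | $\delta_0$ | Theorem 2 | Theorem 3 |
|---|---|---|---|---|---|---|---|
| FBS | 0.1 | 0.1 | 1 | 0.99 | 0.99 | 0.9 | 0.9 |
| FBS | 0.5 | 1 | 11 | 15 | 15 | 0.75 | 0.6 |
| FBS | 1 | 1 | 5 | 8 | 8 | 0.8 | 0.8 |
| DRS | 0.1 | 0.1 | $\infty$ | 0.993 | 0.991 | 0.909 | 0.9 |
| DRS | 0.5 | 0.4 | $\infty$ | 1.056 | 0.929 | 0.782 | 0.75 |

In the first row, the general tuning is $\theta=(0.19,1)$, $g^f=(10,-0.1)$, and $g^H=(10,0)$.

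## 4. Lower bounds: optimality of the rates

Consider any deterministic method that knows $\alpha,\mu,L,c,\varepsilon$ and starts from $z^0=0$. It may query $G$ and $H$ at arbitrary points and in any adaptive order.

**Theorem 5 (Lower bounds).** *Assume (S), and let $N\ge1$ and $d\ge2N+2$. In each case below, there is an admissible pair with $z^\star\ne0$ on which the output of the method satisfies*

$$\|z^{\rm out}-z^\star\|\ge\sqrt{1-r^2}\;r^N\,\|z^0-z^\star\|.$$

1. *The method makes at most $N$ denoiser calls, and $r=q$. Here $f$ can be taken quadratic.*
2. *The method makes at most $N$ data calls, and $r=1-1/\sqrt\kappa$.*
3. *The method makes at most $N$ data calls, and $r=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. Here $f$ can be taken quadratic.*

*In each case, the number of calls to the other oracle is unrestricted.*

Hence the factors in Theorems 2 and 3 are exactly optimal.

When one oracle is much more expensive than the other, it pays to call them at different frequencies. The next result assumes $\eta_+\le1$. This is equivalent to $\varepsilon\le c$ in the FBS setting and to $\varepsilon\le c-\frac12$ in the DRS setting.

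**Theorem 6 (Separate budgets).** *Assume (S) and $\eta_+\le1$, and set*

$$\gamma=1+\frac{2\max\{1-q,\ 1/\sqrt\kappa\}}{1-\nu}.$$

*Then $\gamma\le3$. For every admissible pair and every $\delta\in(0,1)$, the variant of PNP-M in Section 7.4 finds $z$ with $\|z-z^\star\|\le\delta\|z^0-z^\star\|$ using at most*

$$(1+\gamma\sqrt\kappa)\log\frac C\delta\ \text{ data calls}\qquad\text{and}\qquad
\left(1+\frac\gamma{1-q}\right)\log\frac C\delta\ \text{ denoiser calls}.$$

*The constant $C$ depends only on $\alpha\mu,\alpha L,c,\varepsilon$.*

By Theorem 5 and the inequality $\log(1/r)\le(1-r)/r$, the two coefficients of $\log(1/\delta)$ cannot be below $\sqrt\kappa-1$ and $\frac1{1-q}-1$.

These leading constants can be approached simultaneously. Take the FBS setting with $c=1$ and fixed $\varepsilon<1$, and let $q\to1$ and $\alpha L\to\infty$. Then $\eta_+\to0$ and

$$1-\nu\ge\sqrt{\eta_-/\eta_+}\ge\sqrt{\frac{(1-q)(1-\varepsilon)}{(1+q)(1+\varepsilon)}}.$$

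Since $1/\sqrt\kappa=\sqrt{\eta_-}$, it follows that $\gamma\to1$.

## 5. Conclusion

Under a Lipschitz condition on the denoiser, the optimal convergence factor for computing the PnP fixed point is the larger of two single-oracle lower bounds. A momentum method attains it wherever solvability is guaranteed.

The tuning requires valid bounds $\mu,L,\varepsilon$, and we do not claim that the prefactors are optimal. Randomized methods, and the exact trade-off between unequal budgets, remain open.

## References

- Bauschke, H. H. and Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
- Briceño-Arias, L., Roldán, F., and Taylor, A. Douglas–Rachford algorithm with relaxed resolvents. arXiv:2611.21377, 2026.
- Drori, Y. and Taylor, A. On the oracle complexity of smooth strongly convex minimization. *J. Complexity*, 2022.
- Evens, B., Pas, P., Latafat, P., and Patrinos, P. Convergence of the preconditioned proximal point method and Douglas–Rachford splitting in the absence of monotonicity. arXiv:2305.03605, 2023.
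- Hurault, S., Leclaire, A., and Papadakis, N. Proximal denoiser for convergent plug-and-play optimization with nonconvex regularization. *ICML*, 2022.
- Kovalev, D. and Borodich, E. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization. arXiv:2411.14601, 2024.
- Lan, G. and Ouyang, Y. Mirror-prox sliding methods for solving a class of monotone variational inequalities. arXiv:2111.00996, 2021.
- Lee, J., Ryu, E. K., and Yun, C. Nesterov acceleration with operator decomposition. arXiv:2604.11105, 2026.
- Lessard, L., Recht, B., and Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
- Lessard, L. and Seiler, P. Direct synthesis of iterative algorithms with bounds on achievable worst-case convergence rate. *ACC*, 2020.
- Miller, J., Scherer, C., Jakob, F., and Iannelli, A. Structure, analysis, and synthesis of first-order algorithms. arXiv:2603.24795, 2026.
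- Moreau, J.-J. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 1965.
- Nemirovsky, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Park, J. and Ryu, E. K. Exact optimal accelerated complexity for fixed-point iterations. *ICML*, 2022.
- Renaud, M. et al. Provably accelerated imaging with restarted inertia and score-based image priors. arXiv:2510.07470, 2025.
- Ryu, E. K., Liu, J., Wang, S., Chen, X., Wang, Z., and Yin, W. Plug-and-play methods provably converge with properly trained denoisers. *ICML*, 2019.
- Shrestha, R. and Fu, X. Taming score-based denoisers in ADMM. arXiv:2603.10281, 2026.
- Sinha, A. and Chaudhury, K. N. FISTA iterates converge linearly for denoiser-driven regularization. arXiv:2411.10808, 2024.
- Upadhyaya, M., Berg Thomsen, D., Dieuleveut, A., and Taylor, A. B. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929, 2026.
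- Van Scoy, B., Freeman, R. A., and Lynch, K. M. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Syst. Lett.*, 2018.
- Venkatakrishnan, S. V., Bouman, C. A., and Wohlberg, B. Plug-and-play priors for model based reconstruction. *GlobalSIP*, 2013.

## 6. Preliminaries

For a symmetric $2\times2$ matrix $P$, possibly indefinite, and a pair $\zeta$, write $P[\zeta]=\sum_{i,l}P_{il}\langle\zeta_i,\zeta_l\rangle$. If $P\succeq0$, then $P[\zeta]\ge0$. Expanding squares shows that

$$\langle\zeta_1,\zeta_2\rangle\ge0\ \text{ and }\ |u_i|\le v_i\ (i=1,2)\quad\Longrightarrow\quad\|u\cdot\zeta\|\le\|v\cdot\zeta\|.\tag{2}$$

We use three standard facts (Moreau, 1965; Bauschke and Combettes, 2017).

- Conjugation maps $\mathcal F_{\mu,L}$ bijectively onto $\mathcal F_{1/L,1/\mu}$.
- The proximal operators of closed proper convex functions are exactly the gradients of functions in $\mathcal F_{0,1}$.
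- For closed proper convex $h$, we have $I-\mathrm{Prox}_h=\mathrm{Prox}_{h^*}=\nabla\big(h^*+\frac12\|\cdot\|^2\big)^*$.

**Lemma 7.** *As $f$ ranges over $\mathcal F_{\mu,L}$, the pair $J$ ranges exactly over the pairs $(\mathrm{Prox}_h,\mathrm{Prox}_{h^*})$ with $h$ closed, proper, and convex. In particular, $J_2(z)\in\partial h(J_1(z))$ and*

$$\langle J_1(z)-J_1(z'),\,J_2(z)-J_2(z')\rangle\ge0.$$

*Proof.* The map $G$ ranges exactly over the gradients of functions in $\mathcal F_{m_1,m_2}$. This is immediate for FBS. For DRS it follows from the first and third facts, because $1/m_1=1+1/(\alpha\mu)$ and $1/m_2=1+1/(\alpha L)$. Hence $J_2$ ranges exactly over the gradients of functions in $\mathcal F_{0,1}$, and $J_1=I-J_2$. The inequality is the monotonicity of $\partial h$. ∎

**Lemma 8.** *Let $S_1,S_2$ be symmetric $2\times2$ matrices with $\det S_1=\det S_2<0$. If $x^TS_1x\ge0$ implies $x^TS_2x\ge0$, then $S_2\succeq S_1$.*

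*Proof.* After a common congruence, we may assume

$$S_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad S_2=\begin{pmatrix}s_1&t\\t&s_2\end{pmatrix},\qquad t^2=1+s_1s_2.$$

The form $S_2$ is nonnegative on the closed positive quadrant, so $s_1,s_2\ge0$ and $t\ge-\sqrt{s_1s_2}$. Thus $t=\sqrt{1+s_1s_2}$. It follows that $0\le t-1\le\sqrt{s_1s_2}$, which gives $S_2-S_1\succeq0$. ∎

**Lemma 9.** *Let $u,v\in\mathbb R^2$ and $t>0$. Suppose $P\succeq tvv^T$, and put $P^+=P+t(uu^T-vv^T)$. Then $P^+g=tu$ has a solution. For any solution $g$, any pair $\zeta$, and any $r\in\mathbb R^d$,*

$$P^+[\zeta+g\otimes(r-u\cdot\zeta)]\le P[\zeta]+t\big(\|r\|^2-\|v\cdot\zeta\|^2\big).$$

*Proof.* Since $P^+\succeq tuu^T$, the vector $u$ is orthogonal to $\ker P^+$, so a solution exists. Also $tu^Tg=g^TP^+g\ge t(u^Tg)^2$, so $u^Tg\le1$. With $n=r-u\cdot\zeta$, the left side equals

$$P[\zeta]-t\|v\cdot\zeta\|^2+t\big(\|u\cdot\zeta\|^2+2\langle u\cdot\zeta,n\rangle+(u^Tg)\|n\|^2\big).$$

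The last parenthesis is at most $\|u\cdot\zeta+n\|^2=\|r\|^2$. ∎

Let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$, and let $E_k=\mathrm{span}\{e_i:i<k\}$. Call $F:\mathbb R^{N+1}\to\mathbb R^{N+1}$ a *chain* if $F(E_k)\subset E_{k+1}$ for $0\le k<N$.

**Lemma 10.** *Let $F$ be a chain and $d\ge2N+2$. Consider a deterministic method that makes at most $N$ calls to an oracle on $\mathbb R^d$. There is a matrix $U$ with orthonormal columns $u_0,\dots,u_N$ such that, on the oracle $x\mapsto UF(U^Tx)$, the output is orthogonal to $u_N$.*

*Proof.* Pad the queries to $x_0,\dots,x_{N-1}$, and call the output $x_N$. When $x_k$ is produced, choose a unit vector $u_k$ orthogonal to $x_0,\dots,x_k$ and $u_0,\dots,u_{k-1}$. Then $U^Tx_k\in E_k$. For $k<N$, the answer to $x_k$ therefore depends only on $u_0,\dots,u_k$. So the construction is consistent with the final $U$. ∎

**References.** Lemma 8 is a planar S-lemma in which the multiplier is identified. Lemma 9 is the completion of squares familiar from recursive estimation. Lemma 10 is the resisting oracle of Nemirovsky and Yudin (1983). For the general tuning, Lemma 12 below is the weighted off-by-one inequality of Lessard et al. (2016) in our coordinates. The three instances in Section 7.3 are adapted, in order, from shift constructions as in Park and Ryu (2022), from Drori and Taylor (2022), and from Nesterov (2004).

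## 7. Proofs of main results

### 7.1 Solvability

**Proof of Proposition 1.** Assume (S). By Lemma 7, the map $a\cdot J$ is $(\min_ia_i)I$ plus a nonnegative multiple of a proximal operator. It is therefore Lipschitz and strongly monotone, hence bijective. By Lemma 7 and (2), the map

$$R\circ(b\cdot J)\circ(a\cdot J)^{-1}$$

is $q$-Lipschitz with $q<1$, so it has a unique fixed point. Its fixed points correspond to those of $T$ under $a\cdot J$.

If (S) fails, then $0\le a_i\le\varepsilon|b_i|$ for some $i$. Choose $\sigma\in[-\varepsilon,\varepsilon]$ with $\sigma b_i=a_i$. Take $J_i=I$, which Lemma 7 permits, and $R(v)=\sigma v+e$ with $e\ne0$. Then $T(z)=z+e$. ∎

### 7.2 Convergence analysis

Put $y^\star=J(z^\star)$, so that $R(b\cdot y^\star)=a\cdot y^\star$. Hats denote errors: $\hat z=z-z^\star$, $\hat y=y-y^\star$, and $\hat\xi=\xi-y^\star$. Set $\beta_i=1-\theta_i$ and $\bar\beta=\max_i|\beta_i|$.

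The next lemma is the central step. It shows that one relative scaling of $Q_f$ and $Q_H$ serves both oracles.

**Lemma 11.**

*(a) We have $\nu\le q$. Moreover, $tQ_f+Q_H\succeq0$ and $Q_f+tQ_H\succeq0$ for all $t\in[\nu,1/\nu]$.*

*(b) If $q\le\rho<1$, then $Q_f+\rho Q_H\succeq(\rho^{-1}-\rho)\varepsilon^2bb^T$.*

*(c) If $\nu\le\rho<1$, then $\tau$ is well defined, and either tuning satisfies $\rho Q_f+Q_H\succeq(\rho^{-1}-\rho)\omega\theta\theta^T$.*

*Proof.* (a) The bound $\nu\le q$ follows from

$$\left(\frac{1+\nu}{1-\nu}\right)^2=\frac{\eta_+}{\eta_-}
=\frac{a_1+\varepsilon b_1}{a_1-\varepsilon b_1}\cdot\frac{a_2-\varepsilon b_2}{a_2+\varepsilon b_2}
\le\left(\frac{1+q}{1-q}\right)^2.\tag{3}$$

With $\ell=a_2^2-\varepsilon^2b_2^2>0$, we have $\ell(\eta_+-\eta_-)=2\varepsilon\Delta$ and

$$x^TQ_Hx=\ell(\eta_+x_1+x_2)(\eta_-x_1+x_2),\qquad x^TQ_fx=-\ell(\eta_+-\eta_-)x_1x_2.\tag{4}$$

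Thus $tQ_f+Q_H\succeq0$ exactly when $|\eta_++\eta_--t(\eta_+-\eta_-)|\le2\sqrt{\eta_+\eta_-}$, that is, when $t\in[\nu,1/\nu]$. This interval is invariant under $t\mapsto1/t$, which gives the other inequality.

(b) Take $S_1=-Q_f$ and $S_2=\rho aa^T-\rho^{-1}\varepsilon^2bb^T$. Since $a_2b_1-a_1b_2=\Delta$, both have determinant $-\varepsilon^2\Delta^2$. If $x^TS_1x\ge0$, then $x_1x_2\ge0$. By (2), $\varepsilon|b^Tx|\le\rho|a^Tx|$, so $x^TS_2x\ge0$. Lemma 8 gives $S_2\succeq S_1$, which is the claim.

(c) By the first equality in (3), $\eta_+/\eta_-\le\Gamma^2$, so the interval defining $\tau$ is nonempty. Take

$$S_1=-Q_H,\qquad S_2=\omega(\rho\bar\theta\bar\theta^T-\rho^{-1}\theta\theta^T).$$

Then $\det S_2=-(2\omega\theta_1\theta_2)^2=-\varepsilon^2\Delta^2=\det S_1$.

If $x^TS_1x\ge0$, then by (4) the vector $x$ is a multiple of $(1,-\eta)$ with $\eta\in[\eta_-,\eta_+]$. The choice of $\tau$ gives $1/\Gamma\le\eta/\tau\le\Gamma$, or equivalently $|\tau-\eta|\le\rho(\tau+\eta)$. Since $\theta$ is a multiple of $(\tau,1)$, this says $|\theta^Tx|\le\rho|\bar\theta^Tx|$. Hence $x^TS_2x\ge0$, and Lemma 8 gives the claim. ∎

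**Lemma 12.** *Let $\nu\le\rho<1$, and suppose one of the following holds.*

- *The tuning is general and $\rho\ge1-1/\sqrt\kappa$.*
- *The tuning is quadratic, $f$ is quadratic, and $\rho\ge\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$.*

*Then $\bar\beta\le\rho^2$ in the first case and $\bar\beta\le\rho$ in the second. In both cases, $1-\rho^2\le\theta_1\theta_2\le1$. Moreover, there is a function $D$ such that, whenever $y=J(z)$ and $y^+=J(z^+)$,*

$$0\le D(z)\le\langle\hat y_1,\hat y_2\rangle,\qquad
\langle\hat y_1^+-\beta_1\hat y_1,\ \hat y_2^+-\beta_2\hat y_2\rangle\ge D(z^+)-\rho^2D(z).$$

*Proof.* If $\tau<1$, then $\tau=\Gamma\eta_-$. If $\tau>1$, then $\tau=\eta_+/\Gamma$. Hence

$$\min\{\tau,1/\tau\}\ge\min\{1,\Gamma/\kappa\}.$$

In the first case, $\Gamma/\kappa\ge\Gamma(1-\rho)^2=1-\rho^2$. So one $\beta_i$ is zero and the other lies in $[0,\rho^2]$, which proves the bounds on $\bar\beta$ and $\theta_1\theta_2$. Exchanging $h$ and $h^*$ in Lemma 7 if necessary, assume $\beta_2=0$. The convex function

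$$\hat h(x)=h(y_1^\star+x)-h(y_1^\star)-\langle y_2^\star,x\rangle$$

is nonnegative, vanishes at $0$, and has subgradient $\hat y_2$ at $\hat y_1$. Thus $D(z)=\hat h(\hat y_1)$ lies between $0$ and $\langle\hat y_1,\hat y_2\rangle$. The subgradient inequality and convexity give

$$\langle\hat y_1^+-\beta_1\hat y_1,\hat y_2^+\rangle\ge\hat h(\hat y_1^+)-\hat h(\beta_1\hat y_1)\ge D(z^+)-\beta_1D(z).$$

In the second case, $\kappa\le\Gamma^2$, so $\tau\in[1/\Gamma,\Gamma]$. Hence $\beta_1=-\beta_2=\frac{1-\tau}{1+\tau}\in[-\rho,\rho]$ and $\theta_1\theta_2=1-\beta_1^2$. Put $D(z)=\langle\hat y_1,\hat y_2\rangle\ge0$. Here $\hat y_2=K\hat z$ and $\hat y_1=(I-K)\hat z$ for a symmetric matrix $K$, so $\langle\hat y_1^+,\hat y_2\rangle=\langle\hat y_1,\hat y_2^+\rangle$. The cross terms cancel, and the inner product equals $D(z^+)-\beta_1^2D(z)$. ∎

We now analyze the two kinds of update separately. Assume the hypotheses of Lemma 12, and fix $1<p_f\le\rho^{-2}$ and $p_H>1$. A *state* consists of a pair $\xi$, a point $z$ with stored value $y=J(z)$, and weights $A,B>0$. Define

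$$P_{A,B}=AQ_f+BQ_H,\qquad V=P_{A,B}[\hat\xi]+4\omega(1-1/p_f)A\,D(z).$$

A **denoiser step** is *allowed* if $P_{A,B}\succeq t\varepsilon^2bb^T$, where $t=(p_H-1)B$. It leaves $z$ and $A$ unchanged and sets

$$B^+=p_HB,\qquad \xi^+=\xi+g^H\otimes\big(R(b\cdot\xi)-a\cdot\xi\big),\qquad\text{where } P_{A,B^+}\,g^H=ta.$$

A **data step** is *allowed* if $P_{A,B}\succeq t\theta\theta^T$, where $t=(p_f-1)A\omega$. It leaves $B$ unchanged and sets

$$w_i=\theta_i\xi_i+\beta_iy_i,\qquad z^+=w_1+w_2,\qquad y^+=J(z^+),$$

$$A^+=p_fA,\qquad \xi^+=\xi+g^f\otimes(y_1^+-w_1),\qquad\text{where } P_{A^+,B}\,g^f=2t\bar\theta.$$

By Lemma 9, the gain of an allowed step exists.

**Lemma 13.** *Start from $z=z^0$, $\xi=J(z^0)$, $A=1$, and $0<B\le1$. Along any sequence of allowed steps, $V\le\bar a^2\|\hat z^0\|^2$. Each data step satisfies*

$$\|\hat z^+\|\le\bar\beta\|\hat z\|+\frac{\bar a\,\|\hat z^0\|}{\sqrt{(1-1/p_f)\,\omega A^+}}.\tag{5}$$

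*Proof.* Initially $\hat\xi=\hat y$, and Lemma 12 gives

$$Q_f[\hat y]=-4\omega\theta_1\theta_2\langle\hat y_1,\hat y_2\rangle\le-4\omega(1-1/p_f)D(z^0).$$

Hence $V\le B\|a\cdot\hat y\|^2\le\bar a^2\|\hat z^0\|^2$ by (2). We show that $V$ never increases.

For a denoiser step, apply Lemma 9 with $u=a$, $v=\varepsilon b$, $\zeta=\hat\xi$, and $r=R(b\cdot\xi)-R(b\cdot y^\star)$. Assumption (A) gives $\|r\|\le\|v\cdot\hat\xi\|$, so $V^+\le V$.

For a data step, put

$$n_i=\hat y_i^+-\beta_i\hat y_i=\theta_i\hat\xi_i+(y_i^+-w_i).$$

Since $y_1^++y_2^+=w_1+w_2$, we have

$$n_1+n_2=\theta\cdot\hat\xi,\qquad n_1-n_2=\bar\theta\cdot\hat\xi+2(y_1^+-w_1).$$

Apply Lemma 9 with $u=\bar\theta$, $v=\theta$, $g=g^f/2$, and $r=n_1-n_2$. Together with Lemma 12, this gives

$$P_{A^+,B}[\hat\xi^+]\le P_{A,B}[\hat\xi]-4t\langle n_1,n_2\rangle
\le P_{A,B}[\hat\xi]-4tD(z^+)+4t\rho^2D(z).$$

The coefficient of $D$ in $V$ is $4t$ after the step and $4t/p_f\ge4t\rho^2$ before it. Thus $V^+\le V$.

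Finally, $\hat z^+=\theta\cdot\hat\xi+\beta\cdot\hat y$. Since the step is allowed, $t\|\theta\cdot\hat\xi\|^2\le V$. By (2), $\|\beta\cdot\hat y\|\le\bar\beta\|\hat z\|$. These two bounds give (5). ∎

**Proof of Theorems 2 and 3.** In both theorems $\rho\ge q\ge\nu$, so Lemmas 11 and 12 apply. Take $p_f=p_H=\rho^{-2}$ and start with $(A,B)=(1,\rho)$. Alternate the two steps, beginning with a denoiser step.

Before each denoiser step, $B/A=\rho$, so the step is allowed by Lemma 11(b). Before each data step, $A/B=\rho$, so the step is allowed by Lemma 11(c). The equations for the gains are scalar multiples of (1), which is therefore solvable. Since $\xi^{1/2}=\xi^0=J(z^0)$, this sequence of steps is exactly PNP-M.

The data step that produces $z^k$ has $A^+=\rho^{-2k}$. As $\omega\ge\varepsilon\Delta/2$, inequality (5) gives

$$\rho^{-k}\|\hat z^k\|\le\frac{\bar\beta}{\rho}\,\rho^{-(k-1)}\|\hat z^{k-1}\|+C_0\|\hat z^0\|.$$

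We have $\bar\beta/\rho\le\rho$ in Theorem 2 and $\bar\beta/\rho\le1$ in Theorem 3. Iterating the inequality proves both. ∎

### 7.3 Lower bounds

**Proof of Theorem 5.** In each case, one oracle is fixed in advance, so calls to it reveal nothing. The other is built from a chain by Lemma 10. The fixed point will be a nonzero multiple of $U\bar z$ for an explicit vector $\bar z$. The output is orthogonal to $u_N$, so its relative error is at least $|\bar z_N|/\|\bar z\|$. It suffices to show that this ratio is at least $\sqrt{1-r^2}\,r^N$.

*Case 1.* Choose $i$ with $q=\varepsilon|b_i|/a_i$, and fix $J_i=I$. Let $S$ be the shift with $Se_k=e_{k+1}$ for $k<N$ and $Se_N=0$. Then $F(v)=e_0+qSv$ is a chain, and

$$R(v)=\frac{a_i}{b_i}\,UF(U^Tv)$$

is $\varepsilon$-Lipschitz. The fixed-point equation $a_iz=R(b_iz)$ is solved by $b_iz^\star=U\bar z$ with $\bar z=(1,q,\dots,q^N)$. This vector has the required ratio.

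*Reduction for Cases 2 and 3.* If $\kappa=1/\eta_-$, fix $R=\varepsilon I$ and $i=2$. Otherwise, fix $R=-\varepsilon I$ and $i=1$. The fixed-point equation becomes

$$z+(\kappa-1)J_i(z)=0.$$

By Lemma 7, we may take $J_i(z)=UF(U^Tz)$ whenever $F$ is the gradient of a function in $\mathcal F_{0,1}$. We therefore need such an $F$ that is a chain, together with a solution of $\bar z+(\kappa-1)F(\bar z)=0$.

*Case 2.* Here $\sqrt\kappa=1/(1-r)$. Define

$$v_k=\sum_{l<k}r^le_l+\sqrt\kappa\,r^ke_k\quad(k<N),\qquad
v_N=\sum_{l<N}r^le_l+\frac{r^N}{\sqrt{1-r^2}}\,e_N.$$

Let $\Pi_k$ be the projection onto $\mathrm{conv}\{v_0,\dots,v_k\}$, and set $F(z)=\Pi_N(z+\kappa v_N)$. This is a translate of a proximal operator, so it is the gradient of a function in $\mathcal F_{0,1}$. The vector $\bar z=(1-\kappa)v_N$ satisfies $F(\bar z)=v_N$ and solves the equation. Summing geometric series gives

$$\|v_N\|^2=\frac1{1-r^2},\qquad\langle v_N,v_k\rangle=\frac{1+r^{2k+1}}{1-r^2}\quad(k<N).\tag{6}$$

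In particular, $|\bar z_N|/\|\bar z\|=r^N$.

It remains to check that $F$ is a chain. Let $z\in E_k$ with $k<N$, and put $v=\Pi_k(z+\kappa v_N)\in E_{k+1}$. Fix $l>k$. The vector $v_l-v_k$ is orthogonal to $E_k$, and its $e_k$-coordinate is $(1-\sqrt\kappa)r^k=-\sqrt\kappa\,r^{k+1}$. The $e_k$-coordinate of $v$ lies in $[0,\sqrt\kappa\,r^k]$. Hence

$$\langle z-v,\ v_l-v_k\rangle\le\kappa r^{2k+1}.$$

By (6), $\langle v_N,v_l-v_k\rangle\le-r^{2k+1}$. Therefore $\langle z+\kappa v_N-v,\ v_l-v_k\rangle\le0$. Adding the projection inequality $\langle z+\kappa v_N-v,\ v_k-v\rangle\le0$ gives

$$\langle z+\kappa v_N-v,\ v_l-v\rangle\le0.$$

This also holds for $l\le k$, by the definition of $v$. So $v$ is the projection onto the full hull, and $F(z)=v\in E_{k+1}$.

*Case 3.* Here $\kappa-1=4r/(1-r)^2$. Let $M$ be tridiagonal with diagonal $(2,\dots,2,2-r)$ and off-diagonal entries $-1$. By Gershgorin's theorem, $0\preceq M\preceq4I$. Thus

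$$F(z)=\tfrac14(Mz-e_0/r)$$

is a chain and the gradient of a quadratic in $\mathcal F_{0,1}$. For $\bar z=(1,r,\dots,r^N)$, we have

$$F(\bar z)=\tfrac14(2-r-1/r)\,\bar z=-\frac{\bar z}{\kappa-1},$$

and $\bar z$ has the required ratio. ∎

### 7.4 Separate budgets

**Proof of Theorem 6.** Since $\eta_+\le1$, we have $\kappa=1/\eta_-$. Put $\rho=1-1/\sqrt\kappa$. Then

$$1-\nu=\frac{2\sqrt{\eta_-}}{\sqrt{\eta_+}+\sqrt{\eta_-}}\ge\sqrt{\eta_-}=1-\rho.$$

So $\nu\le\rho$. Together with $\nu\le q$, this gives $\gamma\le3$.

*The method.* Take $\theta$ from the general tuning for this $\rho$. Set

$$s=1/\gamma,\qquad p_f=1+2s(1-\rho),\qquad p_H=1+2s(1-q).$$

Note that $p_f\le3-2\rho\le\rho^{-2}$. Start as in Lemma 13 with $A=B=1$. Take a data step whenever $A\le B$, and a denoiser step otherwise.

*Every step is allowed.* Let $m=2\max\{1-q,1-\rho\}$, so that $sm=(1-s)(1-\nu)$. Since $p_f,p_H\le1+sm$, the rule maintains $\max\{A/B,B/A\}\le1+sm$.

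Before a data step, $t=A/B$ therefore lies in $[1-sm,1]$. Write $t=s\rho+(1-s)t'$. Then

$$|t'-1|=\frac{|t-1+s(1-\rho)|}{1-s}\le\frac{sm}{1-s}=1-\nu,$$

so $t'\in[\nu,1/\nu]$. Lemma 11(a) and (c), with $\rho^{-1}-\rho\ge2(1-\rho)$, give

$$tQ_f+Q_H\succeq s(\rho Q_f+Q_H)\succeq(p_f-1)\omega\theta\theta^T.$$

Multiplying by $B\ge A$ shows that the step is allowed.

Before a denoiser step, write $t=B/A=sq+(1-s)t'$. The same estimate gives $t'\in[\nu,1/\nu]$. Lemma 11(a), and Lemma 11(b) with $q$ in place of $\rho$, give

$$Q_f+tQ_H\succeq s(Q_f+qQ_H)\succeq(p_H-1)\varepsilon^2bb^T.$$

Multiplying by $A\ge B$ shows that this step is allowed too.

*Counting calls.* We have $\bar\beta\sqrt{p_f}\le\rho<1$. Multiplying (5) by $\sqrt{A^+}$ and iterating gives

$$\|\hat z\|\le C_1A^{-1/2}\|\hat z^0\|$$

for a constant $C_1\ge1$ that depends only on the parameters.

Stop as soon as $A\ge(C_1/\delta)^2$. Since $1+sm\le3$, both $A$ and $B$ are then at most $(3C_1/\delta)^2$. The numbers of data and denoiser steps are $\log A/\log p_f$ and $\log B/\log p_H$. The inequality $2/\log(1+x)\le1+2/x$ for $x>0$ bounds them by

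$$(1+\gamma\sqrt\kappa)\log\frac{3C_1}\delta\qquad\text{and}\qquad\left(1+\frac\gamma{1-q}\right)\log\frac{3C_1}\delta.$$

Taking $C=9C_1$ also accounts for the initial data call. ∎
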